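# Sharp thresholds for the number of candidates in multiple-try Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-try Metropolis (MTM) draws $N$ candidates per iteration and chooses among them with a weight function. Gagnon, Maire and Zanella (2023) derived its diffusion limit for a $d$-dimensional standard normal target. Their conditions are that $N$ grows polynomially faster than $d^2$ for steps of size $d^{-1/2}$, and exponentially in $d$ for larger steps. They left open how $N$ should really scale. We answer this question for smooth product targets. For steps of size $d^{-1/2}$, locally-balanced MTM attains its ideal limit if and only if $N\to\infty$. For square-root weights and steps up to size $d^{-1/6}$, we give a necessary and sufficient condition on $N$ and the limiting speed throughout the critical window. Bounded locally-balanced weights, such as Barker's, reach a strictly faster limit at step size $d^{-1/6}$. For normal targets they allow steps of size $d^{-\tau}$ for every $\tau>0$, whereas for other targets $\tau=1/6$ cannot be improved. For globally-balanced MTM the critical exponent is $1/4$, compared with $1/2$ for its ideal scheme.

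## 1 Introduction

### 1.1 Multiple-try Metropolis

MTM (Liu et al., 2000) samples from a positive density $\pi$ on $\mathbb R^d$ using only evaluations of $\pi$, which can be made in parallel. Let $q(x,\cdot)=\mathcal N(x,\sigma^2\mathbb I_d)$ and let $w$ be a positive weight function. From a state $x$, one iteration runs as follows:

1. draw $y_1,\dots,y_N$ independently from $q(x,\cdot)$;
2. choose one of them, called $y$, with probabilities proportional to $w(x,y_i)$;
3. draw $z_1,\dots,z_{N-1}$ independently from $q(y,\cdot)$, and put $z_N=x$;
4. move to $y$ with probability
$$1\wedge\frac{\pi(y)\,w(y,x)\sum_i w(x,y_i)}{\pi(x)\,w(x,y)\sum_i w(y,z_i)} .$$

Usually $w(x,y)=g(\pi(y)/\pi(x))$. The choice $g(t)=t$ is called *globally balanced* (GB). A function with $g(t)=tg(1/t)$ is called *locally balanced* (LB; Zanella, 2020). Examples are $\sqrt t$ and the Barker weight $t/(1+t)$. As $N\to\infty$ with $d$ fixed, MTM approaches the *ideal scheme*, which is the Metropolis–Hastings algorithm with proposal proportional to $w(x,y)q(x,y)$.

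### 1.2 The number of candidates in high dimensions

Gagnon, Maire and Zanella (2023), hereafter GMZ, consider a standard normal target and $\sigma=\ell/d^\tau$. Their Theorem 2 gives Langevin limits for the ideal GB scheme when $\tau\ge1/2$, and for the ideal square-root scheme when $\tau\ge1/6$. Their Theorem 3 transfers these limits to MTM if $N=d^{4\tau(1+\rho)}$ for $\tau\ge 1/2$, or $N=(1+\nu)^d$ for $\tau<1/2$, where $\rho,\nu>0$. Their estimates would also allow $N=\exp(Cd^{1-2\tau})$ with $C$ large. They point out that these conditions are only sufficient, and ask for the right ones.

The table compares their theorem with ours. Here $s^2$ is $\sigma^2d$ times the Fisher information of one coordinate, and $\Gamma\sim s^2/8$ is an explicit centring.

| Step size | Weights | GMZ (normal target) | This paper (product targets) |
|---|---|---|---|
| $\tau>1/2$ | GB, LB | $N=d^{4\tau(1+\rho)}$ (GB, $\sqrt t$) | every $N\ge1$ works |
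| $\tau=1/2$ | GB, LB | $N=d^{2(1+\rho)}$ (GB, $\sqrt t$) | $N\to\infty$ suffices, and is necessary for LB |
| $1/6\le\tau<1/2$ | $\sqrt t$ | $N=(1+\nu)^d$ | ideal limit iff $(\log N-\Gamma)/s\to\infty$; exact speed in the window |
| $1/6\le\tau<1/2$ | bounded LB | no result | threshold on $N$; faster limit than $\sqrt t$ at $\tau=1/6$ |
| $0<\tau<1/6$ | bounded LB | no result | positive speed attainable iff the target is normal |
| $0<\tau<1/2$ | GB | no result | positive speed attainable if $\tau>1/4$, never if $\tau<1/4$ |

Diffusion limits of Metropolis algorithms go back to Roberts et al. (1997) and Roberts and Rosenthal (1998). Bédard et al. (2012) treat GB MTM with $N$ fixed. Wang and Yang (2025) give fixed-$N$ scaling results, and partial large-$N$ results, for a stereographic version. Glatt-Holtz et al. (2026) establish the limit $N\to\infty$ on a fixed general state space. Caprio et al. (2025) compare MTM with its ideal scheme through weak Poincaré inequalities. Pozza and Zanella (2024) bound the spectral gap by a multiple of $(\log N+\log d)^2/d$ for well-conditioned log-concave targets. To our knowledge, the conditions of GMZ are the only ones so far available for a diffusion limit with growing $N$.

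Several ideas are borrowed. The location of our threshold agrees with the principle of Chatterjee and Diaconis (2018) that importance sampling needs about $e^{\mathrm{KL}}$ draws. Truncated laws of large numbers and Poisson limits for sums of exponentials are familiar from the random energy model (Bovier et al., 2002; Ben Arous et al., 2005). Computing means from detailed balance follows Vogrinc and Kendall (2021). Controlling one coordinate by entropy and symmetry is an old device (Csiszár, 1984). Here it removes the requirement, present in GMZ, that MTM be within $o(\sigma^2)$ of its ideal scheme at each step.

### 1.3 Organization of the paper

Section 2 sets up the framework. Section 3 states the scaling limits and comments on them. Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Framework and ideal schemes

Section 2.1 lists the assumptions. Section 2.2 introduces the ideal schemes that determine the thresholds.

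### 2.1 Targets, weights and scaling limits

Throughout, $\pi(x)=\prod_{j=1}^df(x_j)$ with $f=e^{-V}$ a probability density. We assume that $V\in C^4(\mathbb R)$, that $V'',V''',V''''$ are bounded, and that $x$ and $V(x)$ are square integrable under $f$. Convexity is not assumed. With expectations under $f$, put $\psi=V'V''-V'''$ and
$$I=\mathbb E[V'^2],\qquad J=\mathbb E[V''^2],\qquad K^2=\mathbb E[\psi^2],\qquad K_\perp^2=K^2-J^2/I .$$

Both $N$ and $\sigma$ depend on $d$, and $\log\sigma/\log d\to-\tau$ for some $\tau\in(0,\infty)$. We write
$$s=\sigma\sqrt{Id},\qquad \eta_d=\sigma^3\sqrt d,\qquad \Delta=\Delta(x,y)=\log\pi(y)-\log\pi(x).$$

Weights are *admissible* if $w=g(e^\Delta)$ and $u\mapsto\log g(e^u)$ is $C_0$-Lipschitz, with $C_0$ independent of $d$. Without loss of generality $g(1)=1$. All the examples above are admissible. Unless stated otherwise, weights are admissible and $g$ does not depend on $d$.

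Let $R(x,dy)$ be the probability that MTM proposes and accepts a move to $dy$, and let $a(x)=R(x,\mathbb R^d)$. Let $S_x$ be a sum of $N-1$ independent copies of $w(x,Y)$, $Y\sim q(x,\cdot)$, and let $S_y$ be the analogous sum at $y$, independent of $S_x$. Then
$$R(x,dy)=N\,\mathbb E\left[\frac{w(x,y)}{w(x,y)+S_x}\wedge\frac{e^{\Delta}\,w(y,x)}{w(y,x)+S_y}\right]q(x,dy).\tag{1}$$
Thus $\pi(dx)R(x,dy)$ is symmetric, and
$$R(x,dy)\le N(1\wedge e^\Delta)\,q(x,dy).\tag{2}$$
Inequality (2) is a case of Theorem 1 of Pozza and Zanella (2024).

Let $\{X(m)\}$ be the MTM chain started at $X=X(0)\sim\pi$. We say that MTM *has speed factor* $\vartheta\in[0,1]$ if two things hold as $d\to\infty$. First, $a(X)\to\vartheta$ in probability. Second, $t\mapsto X_1(\lfloor t/\sigma^2\rfloor)$ converges weakly in the Skorokhod topology to the solution of
$$d\Xi(t)=-\frac\vartheta2V'(\Xi(t))\,dt+\sqrt\vartheta\,dB(t),\qquad \Xi(0)\sim f .$$
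When $\sigma=\ell/d^\tau$, the speed measure in the sense of GMZ is $\ell^2\vartheta$. When $\vartheta=0$, the limit does not move.

### 2.2 Ideal schemes with power weights

The normalizing constant, proposal and log-acceptance ratio of the ideal scheme are
$$Z_g(x)=\int w(x,y)\,q(x,dy),\qquad Q_g(x,dy)=\frac{w(x,y)\,q(x,dy)}{Z_g(x)},\qquad \Lambda_g=\log\frac{\pi(y)Q_g(y,x)}{\pi(x)Q_g(x,y)} .$$
For $g(t)=t^\beta$ we write $Z_\beta,Q_\beta,\Lambda_\beta$. Then
$$\Lambda_\beta=(1-2\beta)\Delta+\log Z_\beta(x)-\log Z_\beta(y).\tag{3}$$
Put $\Gamma_\beta=-\mathbb E\log Z_\beta(X)$, which is $d$ times a one-dimensional quantity.

**Proposition 1.**

1. We have $0\le K_\perp<K$, and $K_\perp=0$ if and only if $f$ is normal.
2. For large $d$ there is a unique $\beta_*\in[0,1]$ for which $\Delta$ has mean zero under $\pi(dx)Q_{\beta_*}(x,dy)$. It satisfies $\beta_*=\frac12+\frac{J}{8I}\sigma^2+O(\sigma^3)$. If $f$ is normal, then $\Lambda_{\beta_*}\equiv0$.
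3. For $\beta\in\{1/2,\beta_*\}$, $\Gamma_\beta=s^2/8+O(\sigma^4d)$.

We abbreviate the subscript $\beta_*$ to $*$. Weights whose exponent varies with the step size also appear in Glatt-Holtz et al. (2026), with Crank–Nicolson candidates.

## 3 Performance at stationarity

Section 3.1 treats bounded $s$, which corresponds to $\tau\ge1/2$. Sections 3.2 and 3.3 treat $s\to\infty$. Section 3.4 identifies step sizes that no number of candidates can support.

### 3.1 Small steps

**Theorem 1.** *Suppose that $s\to s_\infty\in[0,\infty)$.*

1. *If $s_\infty=0$, MTM has speed factor $1$ for every sequence $N$.*
2. *If $s_\infty>0$ and $N\to\infty$, MTM has speed factor*
$$\frac{\mathbb E[g(e^U)\wedge e^Ug(e^{-U})]}{\mathbb E[g(e^U)]},\qquad U\sim\mathcal N(-s_\infty^2/2,s_\infty^2).$$
3. *If $s_\infty>0$ and $g$ is LB, MTM has speed factor $1$ if and only if $N\to\infty$.*

For GB weights, the value in part 2 is $2\Phi(-s_\infty/2)$, where $\Phi$ is the standard normal distribution function. The limits of GMZ therefore hold however slowly $N$ grows.

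### 3.2 Large steps with power weights

We consider $\beta\in\{1/2,\beta_*\}$ and $\eta_d\to\eta<\infty$. Put $\kappa_\perp=\eta K_\perp/4$ and
$$(b,\kappa)=\Big(\frac{\eta J}{4\sqrt I},\frac{\eta K}4\Big)\ \text{ if }\beta=\tfrac12,\qquad (b,\kappa)=(0,\kappa_\perp)\ \text{ if }\beta=\beta_* .$$
When $f$ is normal and $\beta=\beta_*$, we set $b=\kappa=\kappa_\perp=0$ and need no assumption on $\eta_d$. Let $(G,H)$ be jointly normal with means $(-b/2,-\kappa^2/2)$, variances $(1,\kappa^2)$ and covariance $b$. We will see that the acceptance rate of the ideal scheme tends to $\mathbb E[1\wedge e^H]=2\Phi(-\kappa/2)$.

**Theorem 2.** *Let $s\to\infty$ and $w=e^{\beta\Delta}$. Assume either that $\eta_d\to\eta<\infty$ and $\beta\in\{1/2,\beta_*\}$, or that $f$ is normal and $\beta=\beta_*$. Define*
$$c_d=\frac{2(\log N-\Gamma_\beta)}{s}.$$
*If $c_d\to c\in[-\infty,\infty]$, then MTM has speed factor $0$ when $c\le0$, and*
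$$\vartheta(c)=\frac{\mathbb E\big[(1\wedge e^H)\,\mathbf 1_{|G|<c}\big]}{\Phi(c+b/2)}\tag{4}$$
*when $c>0$. MTM has the ideal speed factor $2\Phi(-\kappa/2)$ if and only if $c_d\to\infty$.*

The two-sided condition $|G|<c$ arises because a move is accepted only if neither the forward nor the reverse weight dominates its normalizing sum. When $\eta=0$, formula (4) reads $2-1/\Phi(c)$. It is also explicit in the main case of GMZ.

**Corollary 1.** *Let $f$ be standard normal, $g(t)=\sqrt t$, $\sigma=\ell d^{-1/6}$ and*
$$\log N=\frac{\ell^2}{8}d^{2/3}+\frac{c\,\ell}{2}d^{1/3}+o(d^{1/3}).$$
*Then MTM has speed factor $0$ if $c\le0$, and $2-2\Phi(\ell^3/8)/\Phi(c+\ell^3/8)$ if $c>0$.*

Letting $c\to\infty$ recovers the value $2\Phi(-\ell^3/8)$ of their Theorem 2.

### 3.3 Large steps with bounded or globally-balanced weights

For these weights, what matters is the number of candidates whose density is comparable to $\pi(x)$. Its typical size, and the scale on which its logarithm fluctuates, are described by
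$$n_d=\frac{Ne^{-\Gamma_*}}{s\sqrt{2\pi}},\qquad \omega_d=1+\sigma^2\sqrt d .$$
For $n>0$, let $S,S'$ be independent copies of $\sum_{u\in\Pi}g(e^u)$, where $\Pi$ is a Poisson process on $\mathbb R$ with intensity $ne^{-u/2}du$. Define
$$\Theta_g(n)=n\int\mathbb E\left[\frac{g(e^u)}{g(e^u)+S}\wedge\frac{e^ug(e^{-u})}{g(e^{-u})+S'}\right]e^{-u/2}\,du .\tag{5}$$

**Theorem 3.** *Suppose that $s\to\infty$.*

1. *If $\omega_d^{-1}\log n_d\to-\infty$, then $a(X)\to0$ in probability for every positive weight function. For admissible weights, the speed factor is $0$.*
2. *Let $g$ be bounded and LB. Assume that $\eta_d\to\eta<\infty$ or that $f$ is normal. If $\omega_d^{-1}\log n_d\to+\infty$, MTM has speed factor $2\Phi(-\kappa_\perp/2)$.*
3. *Let $\sigma^2\sqrt d\to0$ and $n_d\to n\in(0,\infty)$. If $g(t)/t$ is bounded, as it is for GB and for bounded LB weights, MTM has speed factor $\Theta_g(n)>0$.*
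4. *Let $\sigma^2\sqrt d\to0$ and let $g$ be bounded and LB. Then MTM has speed factor $1$ if and only if $N/(se^{s^2/8})\to\infty$.*

Parts 1 and 3 show that for $1/4<\tau<1/2$ the smallest $N$ allowing a positive speed is of exact order $se^{s^2/8}$, and Barker weights achieve it. By Theorem 2, square-root weights need a further factor $e^{cs/2}$ with $c>0$.

Part 2 improves the limit itself. At $\sigma=\ell d^{-1/6}$, the speed measure is $2\ell^2\Phi(-\ell^3K_\perp/8)$, compared with $2\ell^2\Phi(-\ell^3K/8)$ for square-root weights. For non-normal $f$, the maximum over $\ell$ is therefore larger by the factor $(K/K_\perp)^{2/3}>1$. For normal $f$, the exponent improves as well.

**Corollary 2.** *Let $f$ be standard normal and $\sigma=\ell/d^\tau$ with any $\tau\in(0,1/2)$. Fix $\nu>0$. If $\log N\ge(1+\nu)\ell^2d^{1-2\tau}/8$, MTM with Barker weights has speed factor $1$. If $\log N\le(1-\nu)\ell^2d^{1-2\tau}/8$, every admissible weight gives speed factor $0$.*

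### 3.4 Step sizes that are too large

**Theorem 4.** *Suppose that $s\to\infty$. MTM has speed factor $0$ in each of the following cases:*

1. *the weights are GB and $\omega_d^{-1}\log n_d\to+\infty$;*
2. *the weights are GB, $\sigma^2\sqrt d\to\infty$, and $N$ is arbitrary;*
3. *$f$ is not normal, $\tau<1/6$, $N$ is arbitrary, and the admissible weights are arbitrary and may depend on $d$.*

For $1/4<\tau<1/2$, GB MTM thus has positive speed when $N$ is of order $se^{s^2/8}$, and speed zero when $N$ is of smaller or larger order. This agrees with the loss of performance that GMZ observe numerically as $N$ increases. It also shows that a suitable finite $N$ is polynomially faster than the ideal GB limit of their Theorem 2.

## 4 Discussion

For square-root weights, the results determine how $N$ must grow over the whole range of step sizes studied by GMZ. They do not make large steps cheap: when $s\to\infty$, every positive speed requires $\log N\ge(1+o(1))s^2/8$. This is in line with the negative results of Pozza and Zanella (2024).

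The limits concern one coordinate of a stationary chain, and we make no claim about spectral gaps or burn-in. In part 2 of Theorem 3, accepted moves change $\log\pi$ by only $O(1)$. The better coordinate speed of Barker weights is thus compatible with their slower burn-in in the experiments of GMZ. The weights $e^{\beta_*\Delta}$ attain the same ideal speed factor while changing $\log\pi$ by order $s$, but for non-normal $f$ they require knowledge of the target.

One window is not resolved. When $\sigma^2\sqrt d$ does not tend to zero and $\log n_d=O(\omega_d)$, we do not identify the limit for bounded weights. The same holds for GB weights when $\sigma^2\sqrt d$ is of order one.

## A Proofs

Throughout, $d$ is large and $C$ denotes constants that do not depend on $d$, $x$ or $N$. We write $y=x+\sigma\xi$, $\nabla V(x)=(V'(x_j))_{j\le d}$ and $L=\sup|V''|$. A limit stated for $x$ in a $d$-dependent set holds along every sequence of such states, and hence uniformly.

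Since $V(x-t)\le V(x)-tV'(x)+Lt^2/2$, integrating $e^{-V(x-t)}$ gives $\mathbb E e^{tV'}\le e^{Lt^2/2}$. So $V'$ has all moments, and integration by parts gives
$$\mathbb E[V'']=I>0,\qquad \mathbb E[V'\psi]=J>0 .$$
Also $|\Delta|\le\sigma|\nabla V(x)\cdot\xi|+L\sigma^2\|\xi\|^2/2$. By the Cauchy–Schwarz inequality, for each fixed $k$,
$$\int e^{k|\Delta|}q(x,dy)\le2\exp\{C_k(\sigma^2d+\sigma^2\|\nabla V(x)\|^2)\}.\tag{A.1}$$

### A.1 Reduction to one-step estimates

The lemmas of this section allow $g$ to depend on $d$.

**Lemma 1.** *Let $M(x)=C(1+\sigma^2d+\sigma^2\|\nabla V(x)\|^2)$ with $C$ large enough. If $R'\le R(x,\cdot)$ is a measure of mass $\rho$, then*
$$\int\phi\,dR'\le M(x)+\rho\log\int e^\phi\,q(x,dy)$$
*for all $\phi$ for which the integrals exist. In particular, $\|\int\xi\,dR'\|^2\le2\rho M(x)$.*

*Proof.* Let $w_i$ be the weights of the candidates and $p_i=w_i/\sum_kw_k$. The selected candidate has density $r(y)=\mathbb E[Np_1\mid Y_1=y]$ with respect to $q=q(x,\cdot)$. Repeated use of Jensen's inequality gives
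$$\int r\log r\,dq\le\mathbb E\sum_ip_i\log(Np_i)\le\mathbb E\log\frac{N^{-1}\sum_i w_i^2}{(N^{-1}\sum_i w_i)^2}\le\log\mathbb E[w_1^2]-2\,\mathbb E\log w_1 .$$
Since $|\log w|\le C_0|\Delta|$, (A.1) bounds this by $M(x)-2$.

The density $r'$ of $R'$ is at most $r$. Hence $\int r'\log(r'/\rho)\,dq\le\int r\log^+r\,dq+1\le M(x)$. The first claim is now the Gibbs variational inequality for $R'/\rho$. For the second, take $\phi=t\,e\cdot\xi$ with $\|e\|=1$ and optimize over $t$ and $e$. ∎

Note that $\mathbb EM(X)\le C(1+s^2)=o(d)$. Define
$$D(x)=\int\Big(\xi+\frac\sigma2\nabla V(x)\Big)R(x,dy).$$

**Lemma 2.** *If $a(X)\to\vartheta$ in probability and $\mathbb E\|D(X)\|=o(s)$, then MTM has speed factor $\vartheta$.*

*Proof.* Write $R=R(X,\cdot)$. The target and the algorithm are invariant under permutations of coordinates. The expectation of a quantity attached to coordinate 1 thus equals that of its average over all coordinates. In particular $\mathbb E|D_1|\le\mathbb E\|D\|/\sqrt d=o(\sigma)$, so
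$$\mathbb E\Big|\sigma^{-1}\int\xi_1\,dR+\frac\vartheta2V'(X_1)\Big|\to0.\tag{A.2}$$

Apply Lemma 1 to $\phi=t\sum_j\pm(\xi_j^2-1)$, with $0<t\le1/4$ and suitable signs. This gives $\sum_j|\int(\xi_j^2-1)\,dR|\le M/t+2td$. Divide by $d$, let $d\to\infty$, and then let $t\to0$. Together with the last claim of Lemma 1, we obtain
$$\mathbb E\Big|\int\xi_1^2\,dR-\vartheta\Big|\to0,\qquad\mathbb E\Big(\int\xi_1\,dR\Big)^2\le\frac{2\,\mathbb EM}d\to0.\tag{A.3}$$
Taking $\phi=\frac14\sum_j\xi_j^2\mathbf 1_{|\xi_j|>A}$ gives
$$\lim_{A\to\infty}\limsup_{d\to\infty}\mathbb E\int\xi_1^2\mathbf 1_{|\xi_1|>A}\,dR=0.\tag{A.4}$$

Let $\Xi_d(t)=X_1(\lfloor t/\sigma^2\rfloor)$. Let $\mathcal B_d$ and $\mathcal A_d$ be the running sums of the conditional means and variances of its increments, given the full state. Then $\Xi_d-\mathcal B_d$ and $(\Xi_d-\mathcal B_d)^2-\mathcal A_d$ are martingales. The limiting equation is well posed because $V'$ is Lipschitz. By Theorem 4.1 in Chapter 7 of Ethier and Kurtz (1986), weak convergence follows from two conditions on each interval $[0,T]$:

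- $\mathcal B_d(t)+\frac\vartheta2\int_0^tV'(\Xi_d)$ and $\mathcal A_d(t)-\vartheta t$ tend to $0$ uniformly, in probability;
- the largest squared jumps of $\Xi_d$ and $\mathcal B_d$, and the largest jump of $\mathcal A_d$, tend to $0$ in $L^1$.

The first follows by summing (A.2) and (A.3) over at most $T/\sigma^2$ stationary steps. The last, incomplete step contributes $O(\sigma)$ in $L^2$. In the second, each expectation is at most $\sigma^2A^2+T\,\mathbb E\int\xi_1^2\mathbf 1_{|\xi_1|>A}\,dR$, so (A.4) applies. ∎

### A.2 Proof of Proposition 1

For power weights, $Q_\beta(x,\cdot)$ is a product measure. The functions $\Delta$, $\Lambda_\beta$ and $\log Z_\beta$ are sums over coordinates of their one-dimensional versions, which we call $\delta$, $\lambda$ and $\zeta$.

In this section the dimension is one, $x\sim f$, $y\sim Q_\beta(x,\cdot)$ and $v=V'(x)$. We write $O_*(\sigma^k)$ for a function bounded by $C\sigma^k(1+|v|+|\xi|)^m$ for some fixed $m$.

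**Lemma 3.** *Uniformly in $\beta\in[0,1]$, we have $\operatorname{Var}(\xi\mid x)\le2$, every conditional moment of $\xi$ is $O_*(1)$, and*
$$\mathbb E[\xi\mid x]=-\beta\sigma v+O_*(\sigma^2),\qquad\mathbb E[\xi^2\mid x]=1+O_*(\sigma),\qquad\delta=-\sigma v\xi+O_*(\sigma^2).$$
*Let $\beta=\frac12+\theta\sigma^2$ with $0\le\theta\le J/(4I)$, and put $\psi_\theta=\psi-8\theta V'$. Then*
$$\zeta=\sigma^2\Big(\frac{v^2}8-\frac{V''}4\Big)+O_*(\sigma^4),\qquad\lambda=-\frac{\sigma^3}4\psi_\theta(x)\,\xi+O_*(\sigma^4),$$
$$\mathbb E\delta=-\frac{\sigma^4}8(J-8\theta I)+O(\sigma^5),\qquad\mathbb E\lambda=-\frac{\sigma^6}{32}\mathbb E[\psi_\theta^2]+O(\sigma^7).$$

*Proof.* Given $x$, the density of $\xi$ is proportional to $\exp\{-\xi^2/2-\beta V(x+\sigma\xi)\}$. The second derivative of its negative logarithm lies in $[1/2,3/2]$, and its mode is within $2\sigma|v|$ of zero. This gives the moment bounds and, by the Brascamp–Lieb inequality, the variance bound. Integration by parts gives
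$$\mathbb E[\xi\mid x]=-\beta\sigma\,\mathbb E[V'(y)\mid x],\qquad\mathbb E[\xi^2\mid x]=1-\beta\sigma\,\mathbb E[\xi V'(y)\mid x].$$
The first three expansions follow from Taylor's formula.

For fixed $x$ and $\beta$, $\zeta$ is an even function of $\sigma$. Its second derivative at $0$ is $\beta^2v^2-\beta V''$. Its fourth derivative is a polynomial in conditional moments of $\xi^kV^{(k)}(y)$, $1\le k\le4$, and is therefore $O_*(1)$. This gives the expansion of $\zeta$. Differentiating in $x$ instead,
$$\zeta'(x)=-\beta\,\mathbb E[V'(y)-V'(x)\mid x]=\frac{\sigma^2}4\psi(x)+O_*(\sigma^3).$$
Since $|\psi'|\le C(1+|V'|)$, the expansion of $\lambda$ follows from (3).

Multiplying the law of $(x,y)$ by $e^\lambda$ exchanges $x$ and $y$. As $\delta$ and $\lambda$ are antisymmetric,
$$2\,\mathbb E\delta=-\mathbb E[\delta(e^\lambda-1)],\qquad2\,\mathbb E\lambda=-\mathbb E[\lambda(e^\lambda-1)].$$
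Now use $|e^\lambda-1-\lambda|\le\lambda^2(1+e^\lambda)/2$, and note that the factor $e^\lambda$ does not change the expectation of a symmetric function. We get $2\mathbb E\delta=-\mathbb E[\delta\lambda]+O(\sigma^7)$ and $2\mathbb E\lambda=-\mathbb E[\lambda^2]+O(\sigma^9)$. Substituting the expansions of $\delta$ and $\lambda$ finishes the proof. ∎

*Proof of Proposition 1.* We have $K_\perp^2=\mathbb E[(\psi-(J/I)V')^2]$, and $K_\perp<K$ because $J>0$. If $K_\perp=0$, then $((V''-J/I)f)'=0$. An integrable constant is zero, so $V''=J/I$ and $f$ is normal. The converse is immediate.

The derivative of $\mathbb E\delta$ in $\beta$ is $\mathbb E\operatorname{Var}(\delta\mid x)>0$. By Lemma 3, $\mathbb E\delta$ changes sign between $\theta=0$ and $\theta=J/(4I)$, at a point $\theta_*=J/(8I)+O(\sigma)$.

For normal $f$ we may rescale to the standard case. Then $Q_\beta(x,\cdot)=\mathcal N(\varrho x,\varrho\sigma^2)$ with $\varrho=(1+\beta\sigma^2)^{-1}$. Some $\beta\in(1/2,1)$ solves $\varrho^2+\varrho\sigma^2=1$. For that $\beta$ the proposal is $f$-reversible, so $\lambda\equiv0$ and $\mathbb E\delta=0$, and hence $\beta=\beta_*$.

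Part 3 follows from the expansion of $\zeta$ and $\mathbb E[V'']=I$. ∎

### A.3 Estimates at typical states

Fix $0<\varepsilon<(\tau\wedge1)/4$. If $\tau<1/6$, require also $\varepsilon<(1/2-3\tau)/4$. Let $\mathcal F$ be the set of $x\in\mathbb R^d$ such that $|\sum_j(h(x_j)-\mathbb Eh)|\le d^{1/2+\varepsilon}$ for each $h$ in the following finite list:

- $V'^2$, $V''$ and $(1+|V'|)^m$, where $m$ is a large constant depending on $\tau$;
- for $\beta\in\{1/2,\beta_*\}$, the functions $\sigma^{-2}\zeta$, $\sigma^{-2}\mathbb E[\delta\mid\cdot]$, $\sigma^{-4}\mathbb E[\lambda\mid\cdot]$, $\sigma^{-4}\operatorname{Cov}(\delta,\lambda\mid\cdot)$ and $\sigma^{-6}\operatorname{Var}(\lambda\mid\cdot)$.

Each function is $O_*(1)$ by Lemma 3. The Marcinkiewicz–Zygmund and Markov inequalities give $\pi(\mathcal F^c)=O(d^{-p})$ for every $p$. We take $m$ large enough that each of the finitely many $O_*(\sigma^k)$ terms used below sums over coordinates to $O(\sigma^kd)$ on $\mathcal F$.

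Note that $\sigma d^\varepsilon\to0$. For $x\in\mathcal F$ and $\beta\in\{1/2,\beta_*\}$, with moments taken under $Q_\beta(x,\cdot)$, Lemma 3 gives
$$\begin{gathered}\log Z_\beta(x)=-\Gamma_\beta+o(s),\qquad\mathbb E\Delta=d\,\mathbb E\delta+o(s),\qquad\operatorname{Var}\Delta\sim s^2,\\ \mathbb E\Lambda_\beta=d\,\mathbb E\lambda+o(\eta_d),\qquad\operatorname{Var}\Lambda_\beta=\eta_d^2\big(\mathbb E[\psi_\theta^2]/16+o(1)\big),\\ \operatorname{Cov}(\Delta,\Lambda_\beta)=\sigma^4d\,(J-8\theta I)/4+O(\sigma^5d+\sigma^4d^{1/2+\varepsilon}).\end{gathered}\tag{A.5}$$
The third absolute moments of the summands of $\Delta/s$ add up to $O(d^{-1/2})$. The same holds for $\Lambda_\beta$ when $\eta_d$ is bounded.

We also need the proposed state to be typical. Let $\mathcal F'$ be the set of $x\in\mathcal F$ such that
$$Q_\beta(x,\{y\notin\mathcal F,\ \Lambda_\beta\ge-\log d\})\le1/d\qquad\text{for }\beta\in\{1/2,\beta_*\}.$$
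Since $\pi(x)Q_\beta(x,y)=e^{-\Lambda_\beta}\pi(y)Q_\beta(y,x)$, the left side has $\pi$-mean at most $d\,\pi(\mathcal F^c)$. Therefore $\pi(\mathcal F')\to1$.

Finally, define
$$n(x)=\frac{NZ_*(x)}{s\sqrt{2\pi}},\qquad\mu_x(dy)=\frac{N(1\wedge e^\Delta)\,q(x,dy)}{n(x)} .$$

**Lemma 4.** *Let $s\to\infty$ and $x\in\mathcal F$.*

1. *In the setting of Theorem 2, $(\Delta/s,\Lambda_\beta)$ converges in law to $(G,H)$ under $Q_\beta(x,\cdot)$. If $x\in\mathcal F'$, then $Q_\beta(x,\mathcal F^c)\to0$.*
2. *We have $\mu_x\le Cs\,Q_*(x,\cdot)$, and the image of $\mu_x$ under $\Delta$ converges weakly to the finite measure $e^{-|u|/2}du$.*
3. *If $\eta_d\to\eta<\infty$ or $f$ is normal, the image of $\mu_x$ under $(\Delta,\Lambda_*)$ converges weakly to $e^{-|u|/2}du\otimes\mathcal N(-\kappa_\perp^2/2,\kappa_\perp^2)$. If also $x\in\mathcal F'$, then $\mu_x(\mathcal F^c)\to0$.*

*Proof.* The convergence in part 1 follows from (A.5), Lemma 3 and Lyapunov's theorem. For $\beta_*$ we use that $\mathbb E\delta=0$ exactly, and that $\Lambda_*\equiv0$ when $f$ is normal.

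For the other parts we use the Berry–Esseen bound of Bentkus (2005). Let $T_j$ be independent centred vectors in a fixed dimension whose sum has invertible covariance $\Sigma$. Then the law of the sum and $\mathcal N(0,\Sigma)$ differ on convex sets by at most $C\sum_j\mathbb E\|\Sigma^{-1/2}T_j\|^3$.

Under $Q_*(x,\cdot)$, the error for $\Delta$ is $O(d^{-1/2})$, which is $o(1/s)$ because $\sigma\to0$. Also $\mathbb E\Delta=o(s)$. So every unit interval has probability at most $C/s$, and
$$s\sqrt{2\pi}\,Q_*(x,\{u\le\Delta\le u'\})\to u'-u$$
for fixed $u<u'$. Moreover,
$$\mu_x=s\sqrt{2\pi}\,(1\wedge e^\Delta)e^{-\beta_*\Delta}\,Q_*(x,\cdot).$$
The function $(1\wedge e^u)e^{-\beta_*u}$ is at most $e^{-|u|/4}$ and converges locally uniformly to $e^{-|u|/2}$. This proves part 2.

The convergence in part 3 is immediate when $f$ is normal. Otherwise, add an independent $\mathcal N(0,1/d)$ variable to each summand of $\Lambda_*$, and call the total added $G'$. The vector $(\Delta/s,\Lambda_*+G')$ has limiting mean $(0,-\kappa_\perp^2/2)$ and limiting covariance $\operatorname{diag}(1,\kappa_\perp^2+1)$. The Berry–Esseen error on rectangles is again $o(1/s)$. Conditionally on $u\le\Delta\le u'$, the law of $\Lambda_*+G'$ therefore converges to $\mathcal N(-\kappa_\perp^2/2,\kappa_\perp^2+1)$. Dividing characteristic functions removes $G'$, and we conclude as in part 2.

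The claims about $\mathcal F^c$ follow from the definition of $\mathcal F'$, the tightness of $\Lambda_\beta$, and $s/d\to0$. ∎

By part 2, if $h$ is almost everywhere continuous and $|h(u)|\le C(1\wedge e^u)$, then for $x\in\mathcal F$,
$$N\int h(\Delta)\,q(x,dy)=n(x)\Big(\int h(u)e^{-u/2}du+o(1)\Big).\tag{A.6}$$

The next lemma shows that, for large steps, a crude domination determines the drift.

**Lemma 5.** *Let $s\to\infty$ and $a(X)\to\vartheta$ in probability. Suppose that, for some $C$ and some $\beta\in\{1/2,\beta_*\}$, the mass $\rho(X)$ of $(R(X,\cdot)-Cs\,Q_\beta(X,\cdot))^+$ tends to $0$ in probability. Then MTM has speed factor $\vartheta$. In particular, this holds with $\vartheta=0$ whenever $a(X)\to0$.*

*Proof.* Write $R(x,\cdot)=R_1+R_2$, where $R_1\le CsQ_\beta(x,\cdot)$ and $R_2$ has mass $\rho(x)$. Let $\bar\xi=\int\xi\,Q_\beta(x,dy)$. By Lemma 3, the covariance matrix of $\xi$ under $Q_\beta(x,\cdot)$ is at most $2\mathbb I_d$. For a unit vector $e$, the Cauchy–Schwarz inequality gives $|\int e\cdot(\xi-\bar\xi)\,dR_1|^2\le2Cs$. Applying Lemma 1 to $R_2$,
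$$\|D(x)\|\le\sqrt{2Cs}+\Big\|\bar\xi+\frac\sigma2\nabla V(x)\Big\|+\sqrt{2\rho(x)M(x)}+\frac\sigma2\rho(x)\|\nabla V(x)\| .$$
The second term has mean $O(\sigma^2\sqrt d)=o(s)$ by Lemma 3. The last two have mean $o(s)$ by the Cauchy–Schwarz inequality. Lemma 2 applies. ∎

### A.4 Proof of Theorem 1

Fix $x\in\mathcal F$ and put $s_x=\sigma\|\nabla V(x)\|\sim s$. Let $\xi^{(1)},\dots,\xi^{(N)}$ and $\xi'^{(2)},\dots,\xi'^{(N)}$ be independent standard normal vectors, and let $y=x+\sigma\xi^{(1)}$. Define
$$\Delta_i=\Delta(x,x+\sigma\xi^{(i)}),\qquad U_i=-\sigma\nabla V(x)\cdot\xi^{(i)}-s_x^2/2\qquad(i\ge1),$$
$$\Delta'_i=\Delta(y,y+\sigma\xi'^{(i)}),\qquad U'_i=-\sigma\nabla V(x)\cdot\xi'^{(i)}-s_x^2/2\qquad(i\ge2),$$
together with $\Delta_1'=-\Delta_1$ and $U_1'=-U_1$. For $u,u'\in\mathbb R^N$, put $\bar g(u)=N^{-1}\sum_ig(e^{u_i})$ and
$$\Psi(u,u')=\frac{g(e^{u_1})}{\bar g(u)}\wedge\frac{e^{u_1}g(e^{-u_1})}{\bar g(u')} .$$
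By (1), the density of $R(x,\cdot)$ with respect to $q(x,\cdot)$ is $\mathbb E[\Psi((\Delta_i),(\Delta_i'))\mid\xi^{(1)}]$.

*Normal approximation.* Taylor's formula gives
$$\Delta(z,z+\sigma\xi)=-\sigma\nabla V(z)\cdot\xi-\frac{\sigma^2}2\sum_jV''(z_j)\xi_j^2+O\Big(\sigma^3\sum_j|\xi_j|^3\Big).$$
In every $L^p$, the remainder is $O(\sigma^3d)$, and replacing $\xi_j^2$ by $1$ costs $O(\sigma^2\sqrt d)$. For $\Delta'_i$, replacing $z=y$ by $x$ in the two main terms costs $O(\sigma^2\sqrt d+\sigma^3d)$, because $\xi'^{(i)}$ is independent of $y$. Finally, $\sigma^2\sum_jV''(x_j)-s_x^2=o(s^2)$. Since $s$ is bounded, all these errors are $o(s)$. Hence
$$\|\Delta_i-U_i\|_{L^p}+\|\Delta'_i-U'_i\|_{L^p}=o(s)\quad\text{uniformly in }i .$$

All these variables have bounded exponential moments of every fixed order. This follows from (A.1) and $\sigma^2\|\nabla V(y)\|^2\le2s_x^2+2L^2\sigma^4\|\xi^{(1)}\|^2$. Admissibility gives
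$$|g(e^u)-g(e^{\tilde u})|\le C_0|u-\tilde u|\,e^{C_0(|u|+|\tilde u|)} .$$
We control differences of $\bar g$ by Minkowski's inequality, and reciprocals by $1/\bar g(u)\le N^{-1}\sum_i1/g(e^{u_i})$. Hölder's inequality then yields, uniformly in $N$,
$$\|\Psi((\Delta_i),(\Delta_i'))-\Psi(U,U')\|_{L^2}=o(s).\tag{A.7}$$
The same bounds show that $\Psi(U,U')$ is bounded in $L^2$.

*Drift.* Write $\mathbb E[\Psi(U,U')\mid\xi^{(1)}]=r(U_1)$. Exchanging $(U_i)_{i\ge2}$ with $(U_i')_{i\ge2}$ shows that $r(u)=e^ur(-u)$. The density of $U_1$ is $e^{-u/2}$ times an even function, so $\mathbb E[U_1r(U_1)]=0$.

The component of $\xi^{(1)}+\sigma\nabla V(x)/2$ along $\nabla V(x)$ is $-U_1/s_x$. The orthogonal component is centred and independent of $U_1$. Therefore
$$\mathbb E\big[(\xi^{(1)}+\sigma\nabla V(x)/2)\,r(U_1)\big]=0 .$$
Bessel's inequality and (A.7) now give $\|D(x)\|=o(s)$ on $\mathcal F$. By Lemma 1, $\mathbb E\|D(X)\|^2$ is bounded. So $\mathcal F^c$ contributes $O(d^{-p})$ to $\mathbb E\|D(X)\|$ for every $p$, which is $o(s)$.

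*Acceptance rate.* By (A.7), $a(x)=\mathbb E\Psi(U,U')+o(1)$. If $s\to0$, then $\Psi(U,U')\to1$ in probability, uniformly in $N$. If $s_\infty>0$ and $N\to\infty$, both averages $\bar g(U)$ and $\bar g(U')$ converge in $L^2$ to the denominator in part 2. Parts 1 and 2 follow from Lemma 2.

For LB weights, the value in part 2 is $1$. If $N$ does not tend to infinity, it is constant along a subsequence. Along that subsequence the speed factor is, with $s_x$ replaced by $s_\infty$,
$$\mathbb E\frac{g(e^{U_1})}{\bar g(U)\vee\bar g(U')}<\mathbb E\frac{g(e^{U_1})}{\bar g(U)}=1 .$$
The inequality is strict because $g(e^{-u})>g(e^u)$ for $u<0$, so that $\bar g(U')>\bar g(U)$ with positive probability. This proves part 3. ∎

### A.5 Proof of Theorem 2

We begin with a lemma that also serves for Theorem 3. Normalize the weights by
$$W=\frac{w(x,y)}{NZ_g(x)},\qquad W'=\frac{w(y,x)}{NZ_g(y)},\qquad\bar S_z=\frac{S_z}{NZ_g(z)} .$$
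Then (1) becomes
$$R(x,dy)=\mathbb E\left[\frac1{W+\bar S_x}\wedge\frac{e^{\Lambda_g}}{W'+\bar S_y}\right]Q_g(x,dy).\tag{A.8}$$

**Lemma 6.** *Consider a sequence of states $x$ and let $Y\sim Q_g(x,\cdot)$. Suppose that $\bar S_x$ and $\bar S_Y$ tend in probability to a constant $p>0$. Suppose also that $(W,W',\Lambda_g)$ converges in law to $(W_\infty,W'_\infty,H)$ in $[0,\infty]^2\times\mathbb R$. Then*
$$a(x)\to\mathbb E\left[\frac1{W_\infty+p}\wedge\frac{e^H}{W'_\infty+p}\right],$$
*and the mass of $(R(x,\cdot)-(2/p)Q_g(x,\cdot))^+$ tends to $0$.*

*Proof.* Let $T=W+\bar S_x$, and recall that $Q_g(x,dy)=NW\,q(x,dy)$. Let $W_1,\dots,W_N$ be the normalized weights of $N$ independent candidates from $q(x,\cdot)$. By exchangeability,
$$\mathbb E\big[T^{-1}\mathbf 1_{T<p/2}\big]=\mathbb P\Big(\sum_{i=1}^NW_i<p/2\Big)\le\mathbb P(\bar S_x<p/2)\to0 .$$
On $\{T\ge p/2\}$, the integrand in (A.8) is at most $2/p$. Both claims follow. ∎

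*Proof of Theorem 2.* For $x\in\mathcal F$, (A.5) gives $\log(NZ_\beta(x))=(c_d+o(1))s/2$. If $c=-\infty$, then (2) and $1\wedge e^\Delta\le e^{\beta\Delta}$ give $a(x)\le NZ_\beta(x)\to0$, and Lemma 5 applies.

Let $c>-\infty$. Then $N\to\infty$, because $\Gamma_\beta\sim s^2/8$. For $x,y\in\mathcal F$,
$$\log W=\frac s2\Big(\frac{2\beta\Delta}s-c_d+o(1)\Big),\qquad\log W'=\frac s2\Big(-\frac{2\beta\Delta}s-c_d+o(1)\Big).$$
By Lemma 4, under $Q_\beta(x,\cdot)$ the variable $W$ converges in law to $W_\infty$, which is $0$ on $\{G<c\}$ and $\infty$ otherwise. Put $p=\mathbb P(G<c)=\Phi(c+b/2)$. Changing measure from $q$ to $Q_\beta$,
$$N\,\mathbb P_q(W>1)=\mathbb E_{Q_\beta}[W^{-1}\mathbf 1_{W>1}]\to0,$$
$$N\,\mathbb E_q[W\mathbf 1_{W\le1}]=\mathbb P_{Q_\beta}(W\le1)\to p,\qquad N\,\mathbb E_q[W^2\mathbf 1_{W\le1}]=\mathbb E_{Q_\beta}[W\mathbf 1_{W\le1}]\to0 .$$
Truncation and Chebyshev's inequality give $\bar S_x\to p$ in probability, uniformly over $x\in\mathcal F$.

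Now take $x\in\mathcal F'$. Then $Y\in\mathcal F$ with probability tending to one, so $\bar S_Y\to p$ as well. Jointly with $W$ and $\Lambda_\beta$, the variable $W'$ converges to $0$ on $\{G>-c\}$ and to $\infty$ otherwise. Lemmas 6 and 5 show that the speed factor is (4), which vanishes when $c\le0$.

Since $b\ge0$, the function $\mathbb E[1\wedge e^H\mid G]$ is positive and nondecreasing in $G$. For finite $c>0$, this gives
$$\vartheta(c)<\mathbb E[1\wedge e^H\mid G<c]\le\mathbb E[1\wedge e^H]=2\Phi(-\kappa/2).$$
If $c_d$ does not tend to $\infty$, some subsequence has a limit $c<\infty$, and hence a strictly smaller speed factor. This proves the last statement. ∎

*Proof of Corollary 1.* Here $I=J=K=1$, so $b=\kappa=\ell^3/4$ and $H=bG$. Direct integration gives
$$\Gamma_{1/2}=\frac d2\log\Big(1+\frac{\sigma^2}2\Big)-\frac{d\sigma^2}{8+4\sigma^2}=\frac{\sigma^2d}8+O(\sigma^6d).$$
Hence $c_d\to c$. By reflection, $\mathbb E[e^{bG}\mathbf 1_{-c<G<0}]=\mathbb P(0<G<c)$. The numerator in (4) is therefore $2\{\Phi(c+b/2)-\Phi(b/2)\}$. ∎

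### A.6 Proof of Theorem 3

With $\beta=\beta_*$, we have
$$\log n(X)=\log n_d+\sum_j\{\zeta(X_j)-\mathbb E\zeta\},\tag{A.9}$$
and the sum has standard deviation $O(\sigma^2\sqrt d)$ by Lemma 3. So $\omega_d^{-1}\log n_d\to\pm\infty$ implies $\log n(X)\to\pm\infty$ in probability. If $\sigma^2\sqrt d\to0$, then $n(X)/n_d\to1$ in probability. In each case it suffices to consider sequences $x\in\mathcal F'$ along which $n(x)$ has the corresponding limit.

*Part 1.* For any positive weight function, (2) and Lemma 4 give
$$R(x,\cdot)\le n(x)\,\mu_x,\qquad a(x)\le Cn(x)\qquad(x\in\mathcal F).\tag{A.10}$$
Hence $a(X)\to0$. For admissible weights, Lemma 5 applies.

*Part 2.* A bounded LB function satisfies $g(e^u)\le C(1\wedge e^u)$. By (A.6), uniformly over $z\in\mathcal F$,
$$NZ_g(z)\sim\gamma\,n(z),\qquad\gamma=\int g(e^u)e^{-u/2}du\in(0,\infty).$$
Thus the density of $Q_g(x,\cdot)$ with respect to $\mu_x$ is $(\gamma+o(1))^{-1}g(e^\Delta)/(1\wedge e^\Delta)$. This is a bounded continuous function of $\Delta$, so $Q_g(x,\cdot)\le CsQ_*(x,\cdot)$.

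Let $Y\sim Q_g(x,\cdot)$. By Lemma 4, $\Delta$ is tight, $\Lambda_*$ converges in law to $\mathcal N(-\kappa_\perp^2/2,\kappa_\perp^2)$, and $\mathbb P(Y\in\mathcal F)\to1$. Local balance and (3) give
$$\Lambda_g=\log\frac{Z_g(x)}{Z_g(Y)}=\log\frac{n(x)}{n(Y)}+o_P(1)=\Lambda_*+(2\beta_*-1)\Delta+o_P(1)=\Lambda_*+o_P(1).$$
In particular, $NZ_g(x)\to\infty$ and $NZ_g(Y)\to\infty$ in probability. Since $g$ is bounded, it follows that $N\to\infty$ and $W,W'\to0$.

The variable $\bar S_z$ has mean $1-1/N$ and variance at most $\sup g/(NZ_g(z))$. So $\bar S_x$ and $\bar S_Y$ tend to $1$. Lemma 6 with $p=1$, followed by Lemma 5, gives the speed factor $2\Phi(-\kappa_\perp/2)$.

*Part 3.* Here $\eta=0$ and $N\to\infty$. Let $z\in\mathcal F$ with $n(z)\to n$. For $t>0$, apply (A.6) to $h(u)=1-e^{-tg(e^u)}$, which is at most $C(1\wedge e^u)$. This gives
$$\mathbb Ee^{-tS_z}\to\exp\Big\{-n\int\big(1-e^{-tg(e^u)}\big)e^{-u/2}du\Big\}=\mathbb Ee^{-tS}.$$
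The exponent tends to $0$ as $t\to0$, so $S$ is finite and $S_z$ converges in law to $S$.

By Lemma 4 and (3), $y\in\mathcal F$ and $n(y)/n(x)\to1$ outside a set of vanishing $\mu_x$-measure. Hence $(\Delta,S_x,S_y)$ converges weakly under $\mu_x$ to $e^{-|u|/2}du\otimes\operatorname{Law}(S,S')$.

The minimum in (1), divided by $1\wedge e^\Delta$, is a bounded continuous function of $(\Delta,S_x,S_y)$. Integrating it against $n(x)\mu_x$ gives $a(x)\to\Theta_g(n)$, which is positive. By (A.10) and Lemma 4, $R(x,\cdot)\le CsQ_*(x,\cdot)$, so Lemma 5 applies.

*Part 4.* Now $\Gamma_*=s^2/8+o(1)$, so the stated condition means $n_d\to\infty$. It is sufficient by part 2. If it fails, then $n_d\to n\in[0,\infty)$ along a subsequence. The case $n=0$ is covered by part 1. For $n>0$, Mecke's formula gives
$$n\int\mathbb E\Big[\frac{g(e^u)}{g(e^u)+S}\Big]e^{-u/2}du=\mathbb E\sum_{u\in\Pi}\frac{g(e^u)}{\sum_{u'\in\Pi}g(e^{u'})}=1 .$$
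For $u<0$ and $S'\ge S$, local balance makes the second term of the minimum in (5) strictly smaller than the first. Hence $\Theta_g(n)<1$. ∎

*Proof of Corollary 2.* We have $s^2=\ell^2d^{1-2\tau}$, $\Gamma_*\sim s^2/8$ and $\omega_d+\log s=o(s^2)$. Apply parts 2 and 1 of Theorem 3. ∎

### A.7 Proof of Theorem 4

By Lemma 5, it suffices to show that $\mathbb Ea(X)\to0$. Reversibility gives, for every antisymmetric function $h(x,y)$,
$$\mathbb Ea(X)\le2\,\mathbb ER(X,\{h\ge0\}).\tag{A.11}$$

*Parts 1 and 2.* We first show that $|\log n(X)|\to\infty$ in probability. In part 1 this was noted after (A.9). In part 2, Lemma 3 and Lyapunov's theorem show that the sum in (A.9), divided by $\sigma^2\sqrt d$, is asymptotically normal with variance $\operatorname{Var}(V'^2/8-V''/4)$.

This variance is positive. Otherwise $V'^2=2V''-I$ everywhere, which makes $V'$ bounded and also forces $V''\ge I/2$, a contradiction. So $\log n(X)$ falls in any fixed bounded interval with vanishing probability, whatever $n_d$ is.

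By (A.10) and (A.11) with $h=-\Delta$, it remains to show that $R(x,\{\Delta\le0\})\to0$ when $x\in\mathcal F$ and $n(x)\to\infty$. Let $T_-$ and $T_+$ be the total weights of the candidates with $\Delta\le0$ and $\Delta>0$. Then
$$R(x,\{\Delta\le0\})\le\mathbb E\frac{T_-}{T_-+T_+},$$
and $\mathbb ET_-\le Cn(x)$ by (A.6).

Fix $A>0$. By (A.6), the number of candidates with $\Delta\in[A,A+1]$ is binomial with mean at least $\frac34n(x)e^{-A/2}$ for large $d$. Hence $T_+\ge\frac12n(x)e^{A/2}$ with probability tending to one. It follows that $\limsup R(x,\{\Delta\le0\})\le Ce^{-A/2}$, and we let $A\to\infty$.

*Part 3.* Here $\eta_d=d^{1/2-3\tau+o(1)}$ and $K_\perp>0$. Both $X(0)$ and $X(1)$ have law $\pi$, and $\log\pi(X)$ has variance $O(d)$. So accepted moves with $|\Delta|>d^{1/2+\varepsilon}$ have vanishing probability.

By admissibility, the density of the selected candidate with respect to $q(x,\cdot)$ is a function of $\Delta$ with a $C_0$-Lipschitz logarithm. It thus varies by a factor of at most $e^{C_0}$ on each set $E_k=\{k\le\Delta<k+1\}$. By (A.11) with $h=\Lambda_*$, it suffices to prove that
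$$q(x,\{\Lambda_*\ge0\}\mid E_k)\to0\tag{A.12}$$
uniformly over $x\in\mathcal F$ and integers $|k|\le d^{1/2+\varepsilon}+1$.

Let $\mathbb E_\beta$ denote expectation under $Q_\beta(x,\cdot)$. By Lemma 3, $\partial_\beta\mathbb E_\beta\Delta=\operatorname{Var}_\beta\Delta\sim s^2$ uniformly in $\beta\in[0,1]$. Also $\mathbb E_{\beta_*}\Delta=o(s)$. We can therefore choose $\beta$ such that
$$\mathbb E_\beta\Delta=k,\qquad|\beta-\beta_*|\le\frac{Cd^\varepsilon}{\sigma^2\sqrt d}=o(1).$$
The Berry–Esseen bound gives $Q_\beta(x,E_k)\ge1/(Cs)$.

We now expand $\mathbb E_\beta\Lambda_*$ around $\beta_*$. By (A.5), its value there is $-\eta_d^2(K_\perp^2/32+o(1))$. Its first derivative there is $\operatorname{Cov}_{\beta_*}(\Delta,\Lambda_*)$, which is $O(\sigma^5d)$ by (A.5) because $J-8\theta_*I=O(\sigma)$. Its second derivative is a sum of joint third cumulants of $(\lambda,\delta,\delta)$, and is $O(\sigma^5d)$ uniformly in $\beta\in[0,1]$. Consequently,
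$$\mathbb E_\beta\Lambda_*=-\eta_d^2\big(K_\perp^2/32+o(1)\big)+O(d^\varepsilon\eta_d)\le-\eta_d^2/C .$$

Choose $p\ge2$, depending only on $\tau$, such that $s\,\eta_d^{-p}\to0$. The summands of $\Lambda_*$ are $O_*(\sigma^3)$, so the Marcinkiewicz–Zygmund inequality gives $\mathbb E_\beta|\Lambda_*-\mathbb E_\beta\Lambda_*|^p\le C\eta_d^p$. By Markov's inequality,
$$Q_\beta(x,\{\Lambda_*\ge0\})\le C\eta_d^{-p}=o(1/s).$$
Hence $Q_\beta(x,\{\Lambda_*\ge0\}\mid E_k)\to0$ uniformly. The conditional laws of $q(x,\cdot)$ and $Q_\beta(x,\cdot)$ given $E_k$ differ by a factor of at most $e$. This proves (A.12) and completes the proof. ∎
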